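\documentclass[aps,pre,preprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Weber-Fechner law in an active dendritic tree: the limit of
quasi-deterministic excitable waves}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study a Cayley tree of excitable elements under a Poisson stimulus
of rate $h$, in the limit where a backpropagating spike fails with a
small probability $\epsilon$ per bond. For trees with at least
$4\epsilon^{-1}\ln(1/\epsilon)$ generations, we prove that the
stationary apical firing rate obeys the Weber-Fechner law
$F\sim(3\epsilon/\pi^2)\ln(h/h_*)$, with an explicit threshold $h_*$.
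For any fixed recovery probability, this holds when
$1\ll\ln(h/h_*)\le\epsilon^{-c}$, where $c>0$ is a small constant. For
symmetric coupling and a deterministic refractory period, it holds when
$1\ll\ln(h/h_*)\ll1/[\epsilon\ln(1/\epsilon)]$. In the first range we
also show that, over windows comparable to its memory, the spike train
is close to an explicit generalized linear model. Within these ranges
the law gives a proof of the screening resonance seen in simulations,
and shows that it has a parabolic shape.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Sensory systems map stimuli that vary over many decades into a narrow
range of firing rates. The oldest description of this compression is
the Weber-Fechner law, according to which the response grows as the
logarithm of the stimulus. Dendrites are natural candidates for
carrying out such an operation. They support nonlinear pulses that
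travel both toward and away from the soma~\cite{London05}, and
logarithmic compression has been attributed to the dendritic tree of an
identified visual neuron~\cite{Jones12}.

Statistical physics offers a general mechanism: excitable waves
annihilate when they collide, so an excitable medium amplifies weak
input more than strong input. Copelli \textit{et al.}~\cite{Copelli02}
proposed this as a basis for psychophysical laws, and fitted a
logarithm to about three decades of a simulated response curve. The
analytical results that followed, however, gave power laws, both on
lattices~\cite{Ohta05,Furtado06} and on critical random
networks~\cite{Kinouchi06}.

Gollo, Kinouchi and Copelli~\cite{Gollo09} applied the idea to a single
neuron, modeled as a Cayley tree of excitable branchlets. In their
simulations the apparent response exponent was so small that the curve
could be mistaken for a logarithm. They also found that the output can
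decrease when transmission becomes more reliable, an effect they named
screening resonance. In Ref.~\cite{Gollo12} they introduced an
excitable-wave mean-field approximation. It is uncontrolled, and at
intermediate stimuli it loses accuracy once the transmission
probability exceeds about $0.8$. That paper singles out the collective
response of quasi-deterministic waves as an open problem, and notes
that even the scaling arguments for deterministic
lattices~\cite{Ohta05} had no counterpart on the tree.

The closest rigorous results we know concern waves that never fail.
Gravner, Lyu and Sivakoff~\cite{Gravner18} solved the undriven
three-state automaton on general graphs by means of a monotone height
function (see also Ref.~\cite{Bello21}). Fournier, Tanr\'e and
Veltz~\cite{Fournier20} expressed the output of an unbranched dendrite
as the length of a longest chain of stimuli. Neither representation
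holds when transmission can fail.

In this paper we determine the weak-stimulus response of a deep tree
when failures are rare. The mechanism is simple. Each apical spike
sends a backward wave into the tree. A forward wave due to arrive $a$
time steps later would collide with it near generation $a/2$, and
survives only if the backward wave has already failed on that route.
This has probability about $1-(1-\epsilon)^{a/2}$, where $\epsilon$ is
the failure probability per bond. Past spikes therefore suppress the
input \emph{multiplicatively}, and the output becomes logarithmic.

Point processes with multiplicative self-inhibition are familiar as
generalized linear models~\cite{Cardanobile10,Weber17}, and
approximate rate equations for them have been studied
before~\cite{Cardanobile10,Naud12}. Resetting by antidromic spikes is
also an old idea in the theory of branched afferents~\cite{Eagles74}.
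Our contribution is to derive the multiplicative rule and the
logarithmic law from the microscopic dynamics. The difficulty is that
the input can exceed the output by an exponentially large factor, so
waves could help one another through, and spikes could come in bursts
that merge as they travel.

Section~\ref{model} describes the model and states the results, which
are proved in section~\ref{solution}. Section~\ref{conclusions}
discusses their consequences and limitations. The longer estimates are
given in the appendices.

\section{Modeling an excitable dendritic tree}
\label{model}

We use the model of Refs.~\cite{Gollo09,Gollo12}, with spikes lasting
one time step. The apical site, or root, has $k+1$ daughters. Each site
in generations $1\le g<G$ has $k\ge2$ daughters. Generation $g\ge1$
thus contains $N_g=(k+1)k^{g-1}$ sites, and $N_0=1$.

Each site is quiescent, active or refractory, and all sites are updated
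in parallel. An active site becomes refractory. A refractory site
becomes quiescent with probability $p_\gamma\in(0,1]$. A quiescent site
of generation $g$ becomes active (it \emph{fires}) if at least one of
the following independent attempts succeeds. The stimulus excites it
with probability $p_h(g)=1-e^{-h(g)}$, each active daughter with
probability $p\equiv p_\lambda$, and an active mother with probability
$q\equiv\beta p_\lambda$, where $0\le\beta\le1$. We assume that
$0<h(g)<\infty$ is nondecreasing in $g$. This covers both the uniform
and the exponential profiles of Ref.~\cite{Gollo12}, where $k=2$ and
$p_\gamma=1/2$.

Without stimulus all activity dies out, since a wave cannot reverse its
direction and the tree has no loops. The Markov chain therefore has a
unique stationary distribution. The response $F$ is the stationary
probability that the root is active.

\subsection{Response function}

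Let
\begin{equation}
\epsilon=1-q,\qquad \ell=\ln\frac1\epsilon,\qquad
\Lambda=\sum_{g=0}^G N_g\,p_h(g)\,p^g,\qquad L=\ln\frac\Lambda\epsilon .
\end{equation}
Here $\Lambda$ is the rate at which waves would reach the root if they
did not interact. For a weak uniform stimulus,
\begin{equation}
L=\ln(h/h_*)+o(1),\qquad h_*=\epsilon\Big/\sum_{g=0}^G N_g\,p^g .
\end{equation}
We also need the screening time
\begin{equation}
\label{tau}
\tau=-2\sum_{d=1}^G\ln(1-q^d),\qquad
\epsilon\tau=-\int_0^{2\epsilon G}\ln(1-e^{-x/2})\,dx+o(1)
\quad(\epsilon\to0).
\end{equation}
Thus $\epsilon\tau\to\pi^2/3$ when $\epsilon G\to\infty$. Throughout,
$\sim$ means that the ratio tends to one, and $c=10^{-5}$. We have not
tried to optimize this exponent.

\begin{theorem}[Weber-Fechner law]
\label{WF}
Fix $k\ge2$ and $p_\gamma\in(0,1]$. Consider any sequence of the other
parameters along which $\epsilon\to0$ and $L\to\infty$, and suppose that
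either
\begin{enumerate}
\item[(a)] $G\ge4\ell/\epsilon$ and $L\le\epsilon^{-c}$, or
\item[(b)] $\beta=p_\gamma=1$, $\liminf\epsilon G>0$ and
$\epsilon\ell L\to0$.
\end{enumerate}
Then $F\sim L/\tau$. In particular, if $\epsilon G\to\infty$, which is
automatic in case (a),
\begin{equation}
\label{law}
F\sim\frac{3}{\pi^2}\,(1-\beta p_\lambda)\,L .
\end{equation}
\end{theorem}

In range (a) we can identify the spike train itself. Put
$M=\lceil4\ell/\epsilon\rceil$ and $w=2\lceil\epsilon^{-1/2}\rceil$.
Consider the point process that is silent for $w-1$ steps after each
spike, and otherwise fires at time $s$ with conditional probability
\begin{equation}
\label{GLM}
\min\Big\{1,\ \Lambda\prod_{s-M\le s_j<s}\big(1-q^{(s-s_j)/2}\big)\Big\},
\end{equation}
where the $s_j$ are its earlier spikes.

\begin{theorem}[Spike train]
\label{train}
Fix $k\ge2$ and $p_\gamma\in(0,1]$. Let $\epsilon>0$ be small enough,
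$G\ge4\ell/\epsilon$ and $0\le L\le\epsilon^{-c}$. Sample the stationary
spike train of the root on $[1,M]$, and continue it on $(M,2M]$ by the
rule above. The law of the result is within $\epsilon^{1/6}$, in total
variation, of the law of the stationary spike train on $[1,2M]$.
\end{theorem}

\subsection{Screening resonance}

Failures raise the slope in Eq.~\ref{law}, but they also raise the
threshold. The two effects balance at an intermediate coupling.

\begin{corollary}
\label{resonance}
Fix $k$, $p_\gamma$ and $\theta\in(0,1)$. Let $\beta=1$, let the
stimulus be uniform, and put $H=\ln(hk^G)$. Suppose that $G\to\infty$
and $H/\ln G\to\infty$. Suppose also that either $H\le G^{c/2}$, or
$p_\gamma=1$ and $H=o(\sqrt{G/\ln G})$. Then
\begin{equation}
p_\lambda=1-\frac{\theta H}{G}\quad\Longrightarrow\quad
F\sim\frac{3}{\pi^2}\,\theta(1-\theta)\,\frac{H^2}{G}.
\end{equation}
In particular, $F$ is not monotone in $p_\lambda$ for large $G$.
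\end{corollary}

\begin{proof}
We have $\epsilon G=\theta H\gg\ell$ and
$L=H+G\ln p+\ell+O(1)\sim(1-\theta)H$. The two conditions on $H$ imply
(a) and (b), respectively.
\end{proof}

For comparison, we also treat waves that never fail. This is the
counterpart on the tree of the lattice scaling of Ref.~\cite{Ohta05},
and is proved in Appendix~\ref{deterministic}.

\begin{theorem}[Deterministic waves]
\label{det}
Fix $k\ge2$ and let $p_\lambda=\beta=p_\gamma=1$. For a uniform stimulus
with $h\to0$ and $hk^G\ge1$, we have $F\sim\ln k/[2\ln(1/h)]$.
\end{theorem}

In the setting of Corollary~\ref{resonance} with $p_\gamma=1$, perfect
transmission thus gives $F\sim1/(2G)$. The response at $\theta=1/2$ is
larger by the diverging factor $3H^2/(2\pi^2)$.

\section{Asymptotic solution}
\label{solution}

\subsection{Dynamics in the frame of the forward waves}

We assign the state of a site of generation $g$ at time $t$ to the
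\emph{slice} $s=t+g$. A forward wave then stays in one slice, whereas a
backward wave advances two slices per bond. At the root, slices
coincide with times.

Attach four independent variables to each site and slice. They are a
stimulus, present with probability $p_h(g)$; a forward mark, open with
probability $p$; a backward mark, open with probability $q$; and a
refractory period $R\ge2$, with $\PP(R\ge a)=r^{a-2}$ and
$r=1-p_\gamma$. A site that fires in slice $s$ is \emph{unavailable} in
slices $s+1,\dots,s+R$. An available site fires in slice $s$ if it is
stimulated, if a daughter with an open forward mark fires in slice $s$,
or if its mother fired in slice $s-2$ and its own backward mark is
open. This is an exact rewriting of the model. Note that the firings of
a site are at least three slices apart.

Suppose that a site is excited by a daughter in slice $s$. It did not
fire in slice $s-2$, so that daughter was itself excited by a stimulus
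or by one of its own daughters. Iterating, we find a stimulus joined to
the site by a path of open forward marks, all of whose sites fire in
slice $s$. Let $\mu_g$ be the expected number of stimuli of a given
slice that are joined by open forward marks to a given site of
generation $g$. By symmetry,
\begin{equation}
\label{mu}
\mu_g\le\frac{\Lambda}{N_gp^g}\le\Lambda(kp)^{-g}.
\end{equation}

\subsection{Reduction to independent lines}

Set
\begin{equation}
B=L+\ell,\qquad n=\lceil50B\rceil,\qquad T=7M .
\end{equation}
Under the hypotheses of Theorem~\ref{WF} or~\ref{train}, $B\to\infty$,
$\epsilon n\to0$ and $n/G\to0$. All inequalities below are for small
enough $\epsilon$, and constants $C$ depend only on $k$ and $p_\gamma$.
Since $p\ge1-\epsilon$, we have
\begin{equation}
\label{sizes}
\epsilon\ge e^{-B},\qquad \Lambda T\le e^B,\qquad
(kp)^{-n}\le e^{-20B},\qquad p^n\ge1-\epsilon n .
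\end{equation}
We call generations $0,\dots,n$ the \emph{trunk}, and the sites of
generation $n$ the \emph{gates}. There are so many gates that, during
$T$ slices, each is unlikely to be approached by more than one forward
wave. This lets us treat the routes below the gates as independent.

A \emph{line} is a chain of sites $1,\dots,m$ hanging from a gate, with
backward transmission only. A firing of the gate in slice $t$
\emph{launches} a wave, which fires site $j$ in slice $t+2j$ for all
$j<D_t$. At site $D_t$ the wave either \emph{fails}, because the
backward mark is closed, or is \emph{blocked}, because the mark is open
but the site is unavailable. Waves present in the initial state are
assigned the corresponding launch times $t\le0$. Different waves use
different variables. Every site meets the waves in the order of launch,
so later waves do not affect earlier ones.

A line is \emph{clear} in slice $s$ if all its sites are available. Let
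$d(a)=\lfloor(a-1)/2\rfloor$. A wave launched at $t$ would fire site
$d(s-t)$ in slice $s-1$ or $s-2$. Hence
\begin{equation}
\label{clear}
\text{clear in slice $s$, and }1\le d(s-t)\le m
\quad\Longrightarrow\quad D_t\le d(s-t).
\end{equation}

The \emph{reduced process} runs in slices $1,\dots,T$, starting from the
stationary states of the tree in slices $-1$ and $0$. The trunk follows
the usual rules, without stimuli. Independently for each gate $y$ and
slice $s$, a \emph{candidate} appears with some probability $\alpha$. It
has a random source $x$ below $y$, in a generation $|x|\ge G-n$. It also
has a private line, which is a copy of the first
$m=\min\{|x|-n,\lfloor\epsilon^{-2}\rfloor\}$ sites of the path from $y$
to $x$. This line starts from the initial state of those sites, has its
own independent variables, and is driven by the firings of $y$. If it
is clear in slice $s$, there is an \emph{entry} at $(y,s)$, which fires
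$y$ if $y$ is available. Gates receive no other input from below.

\begin{lemma}
\label{reduction}
The law of the candidates can be chosen so that
$N_n\alpha=[1+O(\epsilon n)]\Lambda$, and so that the reduced and
stationary processes can be coupled to agree on the trunk in slices
$1,\dots,T$ with probability at least $1-e^{-10B}$.
\end{lemma}

The proof is in Appendix~\ref{appreduction}. Let $\cF_s$ be generated by
the initial states, and by the trunk variables and the entries up to
slice $s$. Given $\cF_{s-1}$, entries in slice $s$ are independent, with
probabilities $\alpha P_y(s)$. Here $P_y(s)$ is the probability that a
private line, driven by the known firings of $y$, is clear in slice
$s$. It depends on those firings only up to slice $s-3$.

\subsection{Counting spikes}

Let $K(a)=-\ln(1-q^{a/2})$. For $0<\delta<1$, put
\begin{equation}
a_\delta=\min\Big\{\frac1{\delta\epsilon},\,2(G-2n)\Big\},\qquad
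K_\delta(a)=\min\{K(a),1/\delta\}\,\mathbf 1_{a\le a_\delta}.
\end{equation}
This kernel is nonincreasing, and on its support it is bounded below by
a constant $c_\delta>0$. By Eq.~\ref{tau},
$\tau^{-1}\sum_{a\ge1}K_\delta(a)$ tends to one when $\epsilon\to0$ and
then $\delta\to0$.

Call a root spike at $s$ \emph{heavy} if
$\sum_{s_j<s}K_\delta(s-s_j)>(1+\delta)L$, where the $s_j$ are the root
spikes, and \emph{light} otherwise. For any $s$, the sum of
$K_\delta(s-s_j)$ over the light spikes $s_j<s$ is at most
$(1+\delta)L+1/\delta$. To see this, apply the definition to the last of
them and use monotonicity. Taking stationary expectations,
\begin{equation}
\label{count}
F\le F_{\rm heavy}+\frac{(1+\delta)L+1/\delta}{\sum_{a\ge1}K_\delta(a)} .
\end{equation}
The upper bound in Theorem~\ref{WF} therefore follows once we show that
the rate of heavy spikes is $F_{\rm heavy}=O(\epsilon)$ for each fixed
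$\delta$.

\subsection{Deterministic refractory period}

We now prove Theorem~\ref{WF}(b), working in the reduced process at
slice $s=T$. Here $p=q=1-\epsilon$ and $R=2$, so waves on a line do not
block one another. A wave of age $a$ obstructs the line exactly when
$1\le d(a)\le m$ and it has passed site $d(a)$. The probability that
some wave older than $M$, or present in the initial state, does so is
at most
\[
\sum_{a>M}q^{d(a)}+(m+1)q^{T/2-2}=O(\epsilon).
\]
By independence of the waves,
\begin{equation}
\label{product}
\frac12\prod_{d(s-t)\le G}\big(1-q^{d(s-t)}\big)\le P_y(s)\le
\prod_{d(s-t)\le G-2n}\big(1-q^{d(s-t)}\big),
\end{equation}
where $t$ runs over the firings of $y$ in $[s-M,s-3]$.

\emph{Upper bound.} Fix a gate $y$. We follow each root spike down the
path to $y$ by a \emph{track}. If the track is at a site that fires in
slice $\sigma$, it moves to the firing of the next site in
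$\{\sigma,\sigma+1,\sigma+2\}$. If there is no such firing, the track
dies. In that case the next site was available in slice $\sigma+2$, so
its backward mark was closed. Distinct tracks never merge, since
firings are at least three slices apart.

Consider the earliest $J=\lceil3L/c_\delta\rceil$ root spikes in
$[s-a_\delta,s-1]$, or all of them if there are fewer. Their tracks
examine at most $nJ$ marks, and each mark is selected by the history of
earlier slices. The number of deaths is thus dominated by a binomial
variable with parameters $nJ$ and $\epsilon$. The probability that it
exceeds $\delta^2L$ for some gate is at most
\begin{equation}
N_n\Big(\frac{e\,\epsilon nJ}{\delta^2L}\Big)^{\delta^2L}\le\epsilon .
\end{equation}
The last inequality holds because $N_n\le e^{CB}$ and
$L\ln[1/(\epsilon n)]/B\to\infty$. For $L\ge\ell$ this limit follows
from $\epsilon n\to0$. For $L<\ell$ it follows from
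$\ln[1/(\epsilon n)]\ge\ell/2$ and $L\to\infty$.

Outside this event, suppose that a heavy spike occurs in slice $s$. It
comes from an entry at a gate $y$ whose whole path to the root fires in
slice $s$. A track on this path that is in a slice before $s$ is in fact
at or before $s-3$, so its next position is again before $s$. The
surviving track of a spike $s_j$ therefore ends at a firing of $y$ in
$[s_j,s-3]$.

The selected spikes have total $K_\delta$-weight above $(1+\delta)L$, and
dead tracks carry at most $\delta L$ of it. By Eq.~\ref{product},
$P_y(s)\le e^{-L}$. An entry at a gate with this property has
probability at most $N_n\alpha e^{-L}\le2\epsilon$. With
Lemma~\ref{reduction} we get $F_{\rm heavy}\le4\epsilon$, as required.

\emph{Lower bound.} If a site fires in slice $\sigma$ and its forward
mark is open, its mother fires in $\{\sigma-2,\sigma-1,\sigma\}$. This
map is injective. The stationary firing rate of a mother is therefore
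at least $p$ times that of a daughter. It follows that, in the reduced
process, each trunk site fires in each slice with probability at most
\[
\bar F=p^{-n}F+e^{-10B}.
\]

For a trunk site $v$, let $E_v$ be the event that $v$ is joined to an
entry of slice $s$ by a descending path of available sites, including
$v$, with open forward marks. On $E_v$ the site $v$ fires in slice $s$.
Condition on $\cF_{s-3}$, and let $z_v$ be the probability of $E_v$. Let
$f_v$ be the probability that $v$ fires in slice $s-2$ or $s-1$. These
two events are disjoint. Let $I_v$ indicate that the mother of $v$ fired
in slice $s-4$ or $s-3$, with $I_v=0$ at the root.

The backward attempts in slices $s-2$ and $s-1$ are determined by
$\cF_{s-3}$. The events just defined are therefore conditionally
independent for sister sites. Now $E_v$ occurs if the attempt of the
mother (if any) fails, no daughter transmits in slice $s-2$ or $s-1$,
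and exactly one daughter $v'$ has both $E_{v'}$ and an open forward mark
in slice $s$. Hence
\begin{equation}
z_v\ge\epsilon^{I_v}\sum_{v'}pz_{v'}\prod_{v''\ne v'}
\big[1-p(f_{v''}+z_{v''})\big],
\end{equation}
where $v'$ and $v''$ run over the $k_v$ daughters of $v$. We use
$1-px\ge\epsilon^x$ for $0\le x\le1$, and then the concavity of the
logarithm, to obtain
\begin{equation}
\label{recursion}
\ln z_v\ge\ln(k_vp)+\frac1{k_v}\sum_{v'}\ln z_{v'}
-\ell\Big[I_v+\sum_{v'}(f_{v'}+z_{v'})\Big].
\end{equation}
The bracket has expectation at most $C\bar F$.

At a gate, $z_y\ge\epsilon^{I_y}(1-\alpha)^2\alpha P_y(s)$, and
Eq.~\ref{product} gives $\EE\ln P_y(s)\ge-\ln2-\bar F\tau$. At the root,
Jensen's inequality gives $\EE\ln z_v\le\ln\bar F$. Iterating
Eq.~\ref{recursion} over the trunk and taking expectations, we arrive at
\begin{equation}
\ln(\bar F/\epsilon)+\bar F\,(\tau+C\ell n)\ge L-2 .
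\end{equation}
Under (b), $\ell n=o(1/\epsilon)$ and $\epsilon\tau$ is bounded away from
zero. Thus $\bar F\tau\ge[1-o(1)]L$, and the same holds for $F$. This
proves Theorem~\ref{WF}(b).

\subsection{Stochastic refractory period}

When $p_\gamma<1$, a backward wave can be blocked by the one ahead of
it. A burst of spikes may then screen no better than a single spike.
The next proposition says that bursts are negligible in the stationary
state.

In the reduced process, let $\rho_s$ be the probability of a root spike
in slice $s$ given $\cF_{s-1}$, and let
$\psi_s=\sum_{s-M\le s_j<s}K(s-s_j)$. Say that $s$ lies in a \emph{dead
time} if the root fired in one of the previous $w-1$ slices. Let
$\Gamma_s\in\cF_{s-1}$ be the event that $s$ is not in a dead time and
\begin{equation}
\label{Gamma}
|\rho_s-\Lambda e^{-\psi_s}|\le3\epsilon^{1/5}\rho_s+\epsilon^3 .
\end{equation}
Put $Q=B^{17}$. The constant $c$ was chosen so that
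$Q^{20}\le\epsilon^{-1/100}$.

\begin{proposition}
\label{regular}
Under the hypotheses of Theorem~\ref{train}, the reduced process has the
following properties.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-10B}$, the root fires at most
$Q$ times in $[M,T]$.
\item[(ii)] With probability at least $1-\epsilon^{1/4}$, every
$s\in(6M,T]$ either satisfies $\Gamma_s$, or lies in a dead time and
carries no root spike.
\end{enumerate}
\end{proposition}

The two parts are proved in Appendices~\ref{appcount}
and~\ref{appbursts}.

\begin{proof}[Proof of Theorem~\ref{train}]
Start the process of Eq.~\ref{GLM} from the reduced spike train on
$(5M,6M]$. In each later slice, couple the two spike indicators
optimally, given the joint past. On the event in (ii), the first
disagreement can occur only at a slice where $\Gamma_s$ holds. By
Eq.~\ref{Gamma} and (i), such a disagreement has probability at most
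\[
\sum_{s=6M+1}^{T}\big(3\epsilon^{1/5}\,\EE\rho_s+\epsilon^3\big)
\le3\epsilon^{1/5}(Q+1)+M\epsilon^3 .
\]
We add $\epsilon^{1/4}$ for (ii) and $2e^{-10B}$ for
Lemma~\ref{reduction}. The total is less than $\epsilon^{1/6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{WF}(a)]
Choose $s$ uniformly in $(6M,T]$. By Proposition~\ref{regular}, a spike
at $s$ outside $\Gamma_s$ has probability at most
$Q\epsilon^{1/4}/M+e^{-10B}\le\epsilon$. A heavy spike requires
$\psi_s>L$, and on $\Gamma_s$ this forces $\rho_s\le3\epsilon$. Hence
$F_{\rm heavy}=O(\epsilon)$, and Eq.~\ref{count} gives the upper bound.

In particular $wF\to0$, so $\PP(\Gamma_s)\to1$. Let $F'=F+e^{-10B}$.
Since $\sum_{a\ge1}K(a)\le\pi^2/(3\epsilon)$, we have
$\EE\psi_s\le\pi^2F'/(3\epsilon)$. Equation~\ref{Gamma} and Jensen's
inequality, applied conditionally on $\Gamma_s$, give
\begin{equation}
F'+\epsilon^3\ge\frac\Lambda2\,\EE\big[e^{-\psi_s}\mathbf 1_{\Gamma_s}\big]
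\ge\frac\epsilon3\exp\Big[L-\frac{\pi^2F'}{3\epsilon\,\PP(\Gamma_s)}\Big].
\end{equation}
As $L\to\infty$, this implies $F/\epsilon\ge[3/\pi^2-o(1)]L$.
\end{proof}

\section{Conclusions}
\label{conclusions}

We have shown that a deep excitable tree with rare transmission
failures computes the logarithm of a weak input, over a number of
decades that diverges as the failures become rarer. No slow variable
was put into the model. The memory is carried by the backpropagating
spikes, and its duration is set by how far they travel. The threshold
$h_*$ depends on the size and branching of the tree, but the slope
$3\epsilon/\pi^2$ depends on neither, nor on the recovery probability.

Reference~\cite{Gollo12} suggested that the coupling within the tree
could serve for gain control. In range (a), Eq.~\ref{law} makes this
precise. A change of $\beta$ that multiplies $\epsilon$ by a constant
shifts $L$ by a bounded amount, so to leading order it multiplies the
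response by the same constant. Moreover, Eq.~\ref{GLM} shows that the
neuron recovers from each spike with time constant $2/\epsilon$. The
product of this time constant and the Weber-Fechner slope is $6/\pi^2$,
a relation with no adjustable parameter.

The results are asymptotic, and they require $G$ to be at least of
order $1/\epsilon$. We do not claim quantitative accuracy for trees with
about ten generations. In all the regimes treated $F$ tends to zero, so
the theorems do not determine the conventional dynamic range, measured
between 10\% and 90\% of saturation. The response at firing rates of
order one remains open, as does the effect of a random spike
duration~\cite{Gollo13}.

\appendix

\section{Derivation of the reduced process}
\label{appreduction}

We prove Lemma~\ref{reduction}. In the stationary process, call a
stimulus $(x,s)$ with $|x|\ge n$ and $1\le s\le T$ \emph{relevant} if it
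is joined to the gate above it by open forward marks of slice $s$. Its
\emph{route} is this path, with both ends included. The expected number
of relevant stimuli is at most $T\Lambda p^{-n}\le2T\Lambda$. We exclude
three events.

The first is that the trunk is stimulated during $[1,T]$, or that a
relevant stimulus has $|x|<G-n$. Since $h(g)$ is nondecreasing,
$N_gp_h(g)p^g\le\Lambda(kp)^{g-G}$. This event therefore has probability
at most $CT\Lambda(kp)^{-n}$.

The second is that some other stimulus in slices $1,\dots,T$ is joined,
by open forward marks of its own slice, to a site on the route of a
relevant stimulus. Up to the first site where it meets the route, it
uses variables different from those of the relevant stimulus. By
Eq.~\ref{mu}, the probability is at most
\[
2T\Lambda\cdot T\sum_{g\ge n}\mu_g\le C(T\Lambda)^2(kp)^{-n}.
\]

The third is that the route of a relevant stimulus $(x,s)$ contains a
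site beyond generation $\epsilon^{-2}$ that is unavailable in slice $s$.
Every firing can be traced back, through zero or more open backward
marks, to a site excited by a stimulus or a daughter. The firing rate
in generation $g$ is thus at most
$\sum_{j\le g}\mu_jq^{g-j}\le C\Lambda q^g$. The probability of being
unavailable is $\EE R$ times the firing rate. Availability is
independent of the marks of slice $s$, so this event has probability at
most $CT\Lambda^2\epsilon^{-1}e^{-1/\epsilon}$.

By Eq.~\ref{sizes} and $\epsilon B\to0$, the three bounds sum to less
than $e^{-10B}$.

At each $(y,s)$, take as candidate the first relevant stimulus below $y$
with $|x|\ge G-n$, in some fixed order. These choices use disjoint sets
of variables, so they are independent. The first two estimates, applied
to one slice, give $N_n\alpha=\Lambda p^{-n}[1-O(e^{-19B})]$. If all
candidates have different gates, their routes are disjoint, and we give
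each private line the true backward marks and refractory periods of its
route. Otherwise we use fresh copies. In both cases the lines have the
required law given the candidates, so this constructs the reduced
process.

Outside the excluded events, the sites of a route below its gate are
excited only by their mothers in slices $1,\dots,s-1$. They therefore
evolve as the private line does, as long as the trunk histories agree.
An available gate is then excited from below exactly when it has a
candidate with a clear line. By induction on the slice, the two trunk
histories agree.

\section{A bound on the number of entries}
\label{appcount}

In this appendix and the next we assume the hypotheses of
Theorem~\ref{train}, so every line has $m\ge3\ell/\epsilon$ sites. Put
$\eta=e^{-20B}$. Choose an integer $u\le CB$ with $u\ge2n$ and
\[
(k^{n+2}+\epsilon^{-2})(T+1)\,r^{u-2}\le\eta .
\]
Except with probability $\eta$, no refractory period in the trunk
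exceeds $u$, including the residual periods of the initial state. The
same is true on any given line. Let $b=\lceil B^5\rceil$ and
$A=\lfloor1/(10b\epsilon)\rfloor$, so that $nu\ll b\ll A\ll1/\epsilon$.

We first show that blocking cannot remove a long train of waves.

\begin{lemma}
\label{many}
Let $M\le s\le T$. Suppose that a gate $y$ fired in at least $B^2$ slices
of $[s-A,s-3]$ that are pairwise more than $b$ apart. Then
$P_y(s)\le2\eta$.
\end{lemma}

\begin{proof}
Fix the firings of $y$ and the initial state of the line. Consider a
wave launched at $t\ge s-2A$. Condition on the fates of all earlier
waves, that is, on where each died and on whether it failed or was
blocked. We claim that
\begin{equation}
\label{hazard}
\PP(D_t=j\mid\text{earlier fates})\le2/j\qquad(j\le A).
\end{equation}

Measure time at site $j$ by the slice minus $2j$. Let $\theta_j<t$ be
the last time at which site $j$ is known to be unavailable, or $-\infty$
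if there is none. The conditioning factorizes over sites, and gives
only a lower bound on the latest refractory period of each. Since these
periods are geometric, a wave that reaches site $j$ dies there with
probability
\[
\chi_j=\epsilon+q\,r^{t-\theta_j}.
\]
If $\theta_j>2$, this value is due to a wave launched at a positive time
$t'\ge\theta_j-2$. That wave passed every site $i<j$, so
$\theta_i\ge\theta_j$. In all cases, then, $\chi_j\le\chi_i+r^{t-2}$ for
$i\le j$. Under the conditioning this gives
$\PP(D_t=j)\le\PP(D_t=i)+r^{t-2}$. Averaging over $i\le j$ and using
$r^{t-2}\le1/A$ proves Eq.~\ref{hazard}.

Let $J=\lceil B^3\rceil$, so that $Ju\le b$. A \emph{chain} is a sequence
of launch times $t_1>\dots>t_J$, with $t_1\in[s-A,s-3]$ and gaps at most
$u$, such that $D_{t_1}<\dots<D_{t_J}\le A$. By Eq.~\ref{hazard}, a chain
exists with probability at most
\[
Au^J\,\frac{(2+2\ln A)^J}{J!}\le Ae^{-J}.
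\]

Suppose that the line is clear, that there is no chain, and that no
refractory period exceeds $u$. By Eq.~\ref{clear}, every wave launched
in $[s-2A,s-3]$ dies by site $A$. If it is blocked, the wave responsible
was launched at most $u$ slices earlier and dies further down. Start
from one of the given firings $t$ and pass repeatedly to the blocking
wave. As there is no chain, we reach a wave launched in $[t-b,t]$ that
fails by site $A$.

This requires a closed mark in a fixed set of $(b+1)A$ marks, an event
of probability at most $1/5$. The sets belonging to different given
firings are disjoint. Hence $P_y(s)\le\eta+Ae^{-J}+5^{-B^2}\le2\eta$.
\end{proof}

Define the \emph{weight} of a slice as the smaller of $n+1$ and its
number of entries. The root fires only in slices with an entry, so the
next lemma proves Proposition~\ref{regular}(i).

\begin{lemma}
\label{apriori}
With probability at least $1-e^{-10B}$, no refractory period in the trunk
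exceeds $u$ and the total weight of $[M,T]$ is at most $Q$.
\end{lemma}

\begin{proof}
Call a slice a \emph{chance} if it has an entry at a gate whose whole
path to the root is available. A chance is \emph{missed} if the root
does not fire. Given the past and the entries, this has probability at
most $\epsilon n$. We work on the event that, during $[1,T]$:
\begin{itemize}
\item no refractory period in the trunk exceeds $u$;
\item no entry occurs at a pair $(y,s)$ with $P_y(s)\le2\eta$;
\item at most $B^3$ chances are missed;
\item each path from the root to a gate has at most $B^3$ closed backward
marks.
\end{itemize}
Since $\epsilon nT=O(B^2)$, binomial tail bounds show that this event
fails with probability at most
$\eta+4T\Lambda\eta+(1+N_n)e^{-B^3}\le e^{-10B}$.

For every entry in a slice $s'\ge M$ there is a chance in
$[s'-(n+1)u,s']$. Indeed, if $s'$ is not a chance, some trunk site fired
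in the preceding $u$ slices. If a strict ancestor of that site was
unavailable when it fired, the ancestor fired at most $u$ slices
earlier. Repeating this, we find a site that fires while all its strict
ancestors are available. It was not excited by its mother, so it is
joined to an entry by a path of firing sites. That slice is a chance.

Next, suppose that a site fires in slice $\sigma$ and that the backward
mark of its daughter in slice $\sigma+2$ is open. The daughter then
fires in $[\sigma+2-u,\sigma+2]$. Combining the two observations, any
given gate $y$ fires within $b/2$ slices of $s'$. The only exceptions
arise from a missed chance, or from a closed backward mark on the path
to $y$, within $b/2$ slices of $s'$.

Suppose that an interval of length $A/2$ in $[M,T]$ contains at least
$B^4$ entry slices pairwise more than $2b$ apart. Let the last of them
have an entry at $(y,s)$. All but $2B^3$ of the others produce firings
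of $y$ in $[s-A,s-3]$, pairwise more than $b$ apart. Lemma~\ref{many}
gives $P_y(s)\le2\eta$, a contradiction.

Each such interval thus has $O(B^4b)$ entry slices. Since
$T/A=O(b\ell)$, the total weight is $O(nB^4b^2\ell)=O(B^{16})$, which is
less than $Q$.
\end{proof}

\section{Absence of bursts}
\label{appbursts}

We prove Proposition~\ref{regular}(ii). The idea is that, after a
sufficiently quiet stretch, the entry rate cannot rise abruptly. The
next entry then occurs while this rate is small, and its backward wave
suppresses the rate at once. Write $Z(s)=\alpha\sum_yP_y(s)$. Let
$P_y(\sigma|s)$ and $Z(\sigma|s)$ be the values in slice $\sigma\le T$
obtained by ignoring all firings of the gates in slices $\ge s$. Later
waves can only add obstructions, so $P_y(\sigma)\le P_y(\sigma|s)$.

\subsection{Quiet stretches}

Take a firing of a trunk site $v$ in a slice $\sigma>2n$. Trace it back
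through mothers to a site $v'$ excited from below, and then down to an
entry at a gate $y'$. The site $v'$ is the last common ancestor of $v$
and $y'$, since otherwise one of its daughters would fire twice, two
slices apart. An entry in slice $s'$ therefore accounts for at most one
firing of $v$, which lies in $\{s',s'+2,\dots,s'+2n\}$. It follows that
the number of firings of a gate in $[s-a,s-1]$ is at most the weight of
$[s-a-2n,s-1]$.

Call $s\in[3M,T]$ \emph{idle} if the weight of $[s-a,s-1]$ is at most
$a/w$ for all $1\le a\le s-M$. Call it \emph{calm} if, in addition, the
whole trunk is available in slice $s$, the weight of $[M,s-1]$ is at
most $Q$, and
\[
Z(\sigma')\le20\ell/w\quad\text{for some }\sigma'\in[s-w/2,s-1].
\]
Calmness is determined by $\cF_{s-1}$. At a calm slice $s$, each gate has
at most $Q$ firings in $[M+2n,s-1]$, and the $i$th latest of them has
age at least
\begin{equation}
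\label{ages}
iw-2n\ge0.9\,iw .
\end{equation}

The probability that some $w/2$ consecutive slices have no entry,
although $Z>20\ell/w$ in all of them, is at most $Te^{-10\ell}$. Let
$\mathcal E$ be the event that this does not happen and that the
conclusion of Lemma~\ref{apriori} holds. Then
$\PP(\mathcal E)\ge1-\epsilon$.

On $\mathcal E$ every idle slice is calm, because it is preceded by
$w-1$ slices without entries and $w>2n+u$. Moreover, a slice that is not
idle comes at most $Qw$ slices after an entry in $[M,T]$. Since
$Q^2w<M$, there is an idle slice in $[3M,4M]$.

\subsection{Growth of the entry rate}

We claim that at a calm slice $s$
\begin{equation}
\label{zeta}
Z(\sigma|s)\le\zeta\equiv Q^{15}/w\qquad(s\le\sigma\le s+w).
\end{equation}

Group the firings of a gate $y$ before $s$ into \emph{clusters}, which
are maximal runs with consecutive gaps at most $u$. Call a cluster
\emph{young} if it contains a firing of age at most $M$. A young cluster
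$\cC$ has first and last launch times $t_\cC^-$ and $t_\cC^+$, with
$t_\cC^+-t_\cC^-\le Qu$. Let $\Phi_\cC(d)$ be the probability that all
its waves die by site $d$ when it is sent alone into a quiescent
infinite line.

Unless some refractory period exceeds $u$, different clusters evolve as
if they were alone, using disjoint variables. In that case a wave of
age $a$ can obstruct the line only if it has passed $(a-u)/2$ sites. As
in the derivation of Eq.~\ref{product}, the waves outside the young
clusters have probability $O(\epsilon)$ of finding enough open marks
for this. Together with Eq.~\ref{clear}, this gives, for
$s-w/2\le\sigma\le s+w$,
\begin{equation}
\label{clusters}
(1-C\epsilon)\prod_\cC\Phi_\cC\Big(\frac{\sigma-t_\cC^+-u}2\Big)-\eta
\le P_y(\sigma|s)\le
\prod_\cC\Phi_\cC\Big(\frac{\sigma-t_\cC^-}2\Big)+\eta ,
\end{equation}
where the products run over the young clusters.

For a cluster of $\nu$ waves, we have
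\begin{equation}
\label{growth}
\Phi_\cC(d')\le\Big(\frac{d'}{d-\nu}\Big)^{\nu}\Phi_\cC(d)
\qquad(d'\ge d>\nu).
\end{equation}
To see this, note that the set of surviving waves is a decreasing
homogeneous Markov chain, indexed by the site. Given the distinct sets
it visits, its absorption time is a sum of at most $\nu$ independent
geometric variables. It can therefore be placed between $S$ and
$S+\nu$, where $S$ is a sum of at most $\nu$ independent exponential
variables. Their densities are decreasing, so a change of variables
gives $\PP(S\le\kappa x)\le\kappa^\nu\PP(S\le x)$ for $\kappa\ge1$. This
proves Eq.~\ref{growth}.

Now compare the upper bound in Eq.~\ref{clusters} at $\sigma$ with the
lower bound at $\sigma'$. Write $a_\cC=s-t_\cC^+\ge0.9w$. Since
$Qu\ll w$, Eq.~\ref{growth} bounds the ratio of the two factors for
$\cC$ by
\[
\Big(\frac{a_\cC+1.1w}{a_\cC-0.6w}\Big)^\nu\le e^{6\nu w/a_\cC}.
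\]
Every member of $\cC$ has age at most $2a_\cC$. By Eq.~\ref{ages}, the
product of these ratios is at most
$\exp(14\sum_{i\le Q}1/i)\le(eQ)^{14}$. Summing over the gates,
\[
Z(\sigma|s)\le CQ^{14}\,[Z(\sigma')+\Lambda\eta],
\]
which proves Eq.~\ref{zeta}.

\subsection{Entries are isolated}

Condition on the past and on the occurrence of an entry in a calm slice
$s$. There is a second entry in that slice with probability at most
$\zeta$. The root fails to fire with probability at most $\epsilon n$.

Suppose that the entry is single. Until the next entry, each gate $y$
fires at most once. It does fire, in $[s,s+2n]$, unless one of the at
most $2n$ marks on the way from the entry to $y$ is closed. In the
latter case we say that $y$ is \emph{skipped}; this has probability at
most $2\epsilon n$.

If $y$ is not skipped, its new wave forms a cluster by itself. For the
line to be clear in a slice $\sigma\in[s+2n+3,s+w]$, this wave must die
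within $w$ sites. Hence $P_y(\sigma)\le\epsilon wP_y(\sigma|s)+\eta$. The
probability of another entry before slice $s+w$ is therefore at most
\[
(2n+2)\zeta+w\big[(2\epsilon n+\epsilon w)\zeta+2\Lambda\eta\big]
\le Q^{16}\epsilon^{1/2}.
\]

At most $Q+1$ calm slices carry an entry. Except with probability
$\epsilon^{1/3}$, then, every entry in a calm slice is single, fires the
root, and is followed by $w-1$ slices without entries.

If $s$ is idle and has no entry, then $s+1$ is idle. If $s$ is idle and
has an entry of the kind just described, then $s+w$ is idle. On
$\mathcal E$ we can start this induction from an idle slice in
$[3M,4M]$. We obtain an event $\mathcal R\subset\mathcal E$, of
probability at least $1-2\epsilon^{1/3}$, on which the entries in
$[4M,T]$ are single, are at least $w$ apart, occur in calm slices, and
coincide with the root spikes. On $\mathcal R$, every $s\in(6M,T]$
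outside a dead time is calm.

\subsection{The conditional firing probability}

Consider such a slice $s$, on the event $\mathcal R$. All young clusters
are now single waves, for which $\Phi_\cC(d)=1-q^{\lfloor d\rfloor}$. Put
$\phi(a)=1-q^{a/2}$. By concavity, changing an age $a\ge w$ by $O(u)$
changes $\phi(a)$ by a factor $1+O(u/w)$. Also
$\phi(a)\ge1-\epsilon^2$ for $a\ge M$. Equation~\ref{clusters} becomes
\begin{equation}
\label{single}
P_y(s)=[1+O(\epsilon^{1/3})]\prod_j\phi(s-s_j)+O(\eta),
\end{equation}
where $s_j$ runs over the root spikes in $[s-M,s-1]$ that did not skip
$y$.

It remains to control the skips. Starting at slice $4M$, select up to
$Q$ entries, each time taking one from the first entry slice at least
$w$ after the previous selection. Let $U_y$ count the selected entries
for which a mark on the way to $y$ is closed, and put
\[
W=\frac1{N_n}\sum_y\Big(\frac3{\epsilon w}\Big)^{U_y}\ge1 .
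\]
The marks examined for each entry are independent of the history that
selects it. Therefore $\EE W\le(1+6n/w)^Q$. Markov's inequality, applied
to $W-1$, gives $W\le1+\epsilon^{1/5}$ except with probability
$\epsilon^{1/4}/2$.

On $\mathcal R$ the selected entries are all the entries in $[4M,T]$.
Since $\phi(w)\ge\epsilon w/3$, the average over $y$ of the product in
Eq.~\ref{single} lies between $e^{-\psi_s}$ and $We^{-\psi_s}$. Finally,
the whole trunk is available in slice $s$, so
\[
p^n\big(1-e^{-Z(s)}\big)\le\rho_s\le Z(s)\le\zeta .
\]
Together with $N_n\alpha=[1+O(\epsilon n)]\Lambda$ and
$\Lambda\eta=o(\epsilon^3)$, these bounds give Eq.~\ref{Gamma}. The
exceptional events have total probability less than $\epsilon^{1/4}$,
which proves Proposition~\ref{regular}(ii).

\section{Deterministic waves}
\label{deterministic}

We prove Theorem~\ref{det}. The reduction to chains of stimuli follows
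the ideas of Refs.~\cite{Gravner18,Fournier20}. We use ordinary time and
start from the quiescent state. Let $t_j(v)$ be the time of the $j$th
firing of $v$.

Neighboring sites satisfy $|t_j(v)-t_j(v')|\le1$. Indeed, suppose that
this holds for $j-1$, and that $t_j(v)<t_j(v')$. Then
$t_{j-1}(v')\le t_j(v)-2$, so $v'$ is quiescent at time $t_j(v)$ and
fires in the next step. It also follows that a $j$th firing can be
caused only by a stimulus or by the $j$th firing of a neighbor.

For the lower bound, let $g=\lfloor\log_k(1/h)\rfloor\le G$. If the root
fires for the $j$th time at $t$, every site up to generation $g$ has
done so by time $t+g$. The first stimulus in these generations from
time $t+g+3$ onward comes after a mean wait $O(1)$. By then the
stimulated site has fired $j+1$ times, and the root follows within $g$
steps. The mean interval between root spikes is thus at most $2g+O(1)$.

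For the upper bound, suppose that the root fires $j$ times by time $t$.
Trace its $j$th firing back to a stimulus. Then trace the previous
firing of the stimulated site back to another stimulus, and continue.
We obtain stimuli $(x_i,\sigma_i)$, $1\le i\le j$, in $[1,t]$, with
$\sigma_{i+1}-\sigma_i>\operatorname{dist}(x_i,x_{i+1})$. For
$\vartheta>0$, the expected number of such sequences is at most
\begin{equation}
\label{chains}
V\,t\,e^{\vartheta t}\,h^j\,\|\Omega\|^{j-1},\qquad
\Omega(x,x')=\sum_{a>\operatorname{dist}(x,x')}e^{-\vartheta a},
\end{equation}
where $V$ is the number of sites and $\|\cdot\|$ is the spectral norm.

Let $f(x)=k^{-|x|/2}$. At most $2k^{d-i}$ sites are reached from $x$ by
$i$ steps up and $d-i$ steps down. Hence
\[
\sum_{x':\,\operatorname{dist}(x,x')=d}f(x')\le2(d+1)k^{d/2}f(x).
\]
If $\vartheta>\frac12\ln k$, the Schur test gives
$\|\Omega\|\le C_\vartheta$, uniformly in $G$. Equation~\ref{chains} and
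the ergodic theorem then yield $F\le\vartheta/\ln[1/(C_\vartheta h)]$ for
small $h$. Letting $h\to0$ and then $\vartheta\to\frac12\ln k$ completes
the proof.

\end{document}
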